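\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{tikz}

\newcommand{\D}{\Diamond}
\newcommand{\B}{\Box}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\newcommand{\eq}{\leftrightarrow}
\renewcommand{\phi}{\varphi}
\newcommand{\sub}{\subseteq}
\newcommand{\tup}[1]{{\langle #1 \rangle}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\LHS}{\mathsf{LHS}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\md}{\models}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Logic of the Hide and Seek Game: Undecidability without a Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LHS: Undecidability without a Grid}
\institute{~}
\maketitle

\begin{abstract}
The logic of the hide and seek game $\LHS$ describes two players who move on a graph, and it has an equality constant saying that they have met. Chen and Li \cite{ChenLi} proved that satisfiability for $\LHS$ is undecidable even with a single relation, by forcing a grid and reducing the tiling problem. We give a shorter proof of their theorem. The logic can say directly that two words label paths between the same pairs of successors of a state. With one closure axiom added, an instance of the word problem for monoids can therefore be copied into $\LHS$ equation by equation. No grid is built, no relation is forced to be a function, and no axioms about labels are needed. The same argument, applied to two known variants of the word problem, shows that satisfiability in finite models is undecidable, and that satisfiability of variable-free formulas in arbitrary models is undecidable.
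\end{abstract}

\section{Introduction}\label{sec:introduction}

The logic $\LHS$ originates in the study of graph games by van Benthem and Liu \cite{graph-games}, and it was developed by Li, Ghosh, Liu and Tu \cite{Li2021,LHS-journal}. Its formulas are evaluated at two states of one relational model, the positions of Hider and Seeker. Each player has a modality, and a constant $I$ holds when the two positions coincide.

With several relations, the logic is undecidable \cite{Li2021,LHS-journal}. Chen and Li \cite[Theorem 1]{ChenLi} showed that one relation is enough, and this is the theorem that we reprove. Their reduction uses ten formulas. Eight of them prepare a grid: they create a spy point, make left and right labels agree, make labels unique, turn the steps `up' and `right' into functions, and make these functions commute. The last two describe a tiling. One then maps $\mathbb{N}\times\mathbb{N}$ into the model and appeals to the undecidability of the tiling problem \cite{Berger,Robinson}.

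Our starting point is that the commutation of `up' and `right' is an equation between two words, and that $\LHS$ can express any other such equation just as easily. So we may reduce the word problem for monoids and skip the grid. Since arbitrary binary relations form a monoid under composition, it does not matter whether a step exists, whether it is unique, or how many labels a state has. Of the eight preparatory formulas, only a version of the spy formula remains. The word problem is also an elementary source of undecidability: Appendix A derives it from the halting problem in half a page.

The ingredients have precedents. The pattern of the reduction is that of Schmidt-Schau{\ss} \cite{Schmidt} for the description logic KL-ONE. The spy formula and the labelling of edges by intermediate states are adapted from \cite{ChenLi}, and a model very close to ours appears in Pawlowski's work on unification in $\mathsf{K}$ \cite{Pawlowski}. What we add is the encoding of equations between words in $\LHS$, and the short proof that results.

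We first recall the logic and the word problem (Section \ref{sec:basics}), and then prove the theorem (Section \ref{sec:undecidability}). Next, we draw two further consequences from the proof (Section \ref{sec:further}). We end with a fuller account of related work and some questions (Section \ref{sec:conclusion}). The other results of \cite{ChenLi}, on expressive power and on the fragment without $I$, are independent of the undecidability theorem and are not treated here.

\section{Basics of the Logic and of the Word Problem}\label{sec:basics}

We use the same language and semantics as \cite{ChenLi}.

\begin{definition}
Fix disjoint countably infinite sets $\mathsf{L}$ and $\mathsf{R}$ of {\em left} and {\em right} propositional variables. With $p^l$ ranging over $\mathsf{L}$ and $p^r$ over $\mathsf{R}$, the {\em language} $\L$ is
\[
\L\ni\phi ::= p^l \mid p^r \mid I \mid \neg\phi \mid \phi\wedge\phi \mid \B\phi \mid \bb\phi .
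\]
\end{definition}

We put $\D\phi:=\neg\B\neg\phi$, $\bd\phi:=\neg\bb\neg\phi$ and $\bot:=I\wedge\neg I$. A {\em model} is a triple $\M=(W,R,V)$ with $W\neq\emptyset$, a single relation $R\sub W\times W$, and a valuation $V:\mathsf{L}\cup\mathsf{R}\to\mathcal{P}(W)$. The set of successors of a state $s$ is written $R(s)$.

\begin{definition}
{\em Truth} at a pair of states $s,t\in W$ is given by the Boolean clauses together with:
\begin{center}
\begin{tabular}{r@{\quad$\Leftrightarrow$\quad}l}
$\M,s,t\md p^l$ & $s\in V(p^l)$\\
$\M,s,t\md p^r$ & $t\in V(p^r)$\\
$\M,s,t\md I$ & $s=t$\\
$\M,s,t\md\B\phi$ & $\M,s',t\md\phi$ for every $s'\in R(s)$\\
$\M,s,t\md\bb\phi$ & $\M,s,t'\md\phi$ for every $t'\in R(t)$.
\end{tabular}
\end{center}
A formula is {\em satisfiable} if it is true at some pair of states of some model.
\end{definition}

For a finite alphabet $\Sigma$, let $\Sigma^*$ be the monoid of words over $\Sigma$, with the empty word $\varepsilon$ as its identity.

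\begin{definition}
An {\em instance} $\PP$ of the word problem consists of a finite alphabet $\Sigma$ and pairs of words $\tup{u_0,v_0},\dots,\tup{u_n,v_n}$ over $\Sigma$. A monoid $M$ {\em separates} $\PP$ if there is a monoid homomorphism $h:\Sigma^*\to M$ such that
\[
h(u_i)=h(v_i)\ \text{ for } 1\le i\le n, \qquad\text{and}\qquad h(u_0)\neq h(v_0).
\]
\end{definition}

So no monoid separates $\PP$ exactly when the equation $u_0=v_0$ follows from the equations $u_1=v_1,\dots,u_n=v_n$. The only outside fact needed for Theorem~\ref{thm:main} is the next one, whose classical proof is included in Appendix A.

\begin{proposition}[\cite{Markov,Post}]\label{prop:word}
It is undecidable whether a given instance $\PP$ is separated by some monoid.
\end{proposition}

\section{Undecidability of $\LHS$}\label{sec:undecidability}

\begin{theorem}[\cite{ChenLi}]\label{thm:main}
No algorithm decides whether a given $\L$-formula is satisfiable in a model with a single binary relation.
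\end{theorem}

Fix an instance $\PP$, and regard the letters of $\Sigma$ as distinct left variables. For each word $w$ we define a {\em path formula} $\pi_w$ by
\[
\pi_\varepsilon:=I,\qquad\qquad \pi_{aw}:=\D(a\wedge\D\pi_w)\quad(a\in\Sigma).
\]
It says that the left player can reach the right player along a path that spells $w$, where a letter $a$ is spelled by two steps through a state in $V(a)$. We need two kinds of requirements:
\begin{align*}
&\textbf{Closure:} & \mathrm{SP}\ &:=\ I\wedge\B\B\B\bd I,\\
&\textbf{Equations:} & u\approx v\ &:=\ \B\bb(\pi_u\eq\pi_v).
\end{align*}
Their meanings can be read off the truth clauses:
\begin{itemize}
\item[(a)] $\M,s,t\md\mathrm{SP}$ iff $s=t$ and every two-step path starting in $R(s)$ ends in $R(s)$.
\item[(b)] $\M,s,s\md u\approx v$ iff $\pi_u$ and $\pi_v$ are true at the same pairs in $R(s)\times R(s)$.
\end{itemize}
The formula for $\PP$ is
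\[
\phi_\PP\ :=\ \mathrm{SP}\ \wedge\ \bigwedge_{i=1}^n(u_i\approx v_i)\ \wedge\ \neg(u_0\approx v_0).
\]
It is computable from $\PP$, so Theorem \ref{thm:main} follows from Proposition \ref{prop:word} and the next two lemmas.

\begin{lemma}\label{lem:model}
If some monoid separates $\PP$, then $\phi_\PP$ is satisfiable.
\end{lemma}

\begin{proof}
Let $h:\Sigma^*\to M$ witness that $M$ separates $\PP$. We subdivide the edges of the Cayley graph and add a root (Fig.~\ref{fig:model}). That is, $\M_h=(W,R,V)$ is given by:
\begin{itemize}
\item[$\bullet$] $W$ is the disjoint union of $\{s\}$, $M$ and $M\times\Sigma$.
\item[$\bullet$] $R$ consists of the edges $s\to m\to\tup{m,a}\to m\,h(a)$, for $m\in M$ and $a\in\Sigma$.
\item[$\bullet$] $V(a)=M\times\{a\}$ for $a\in\Sigma$, and $V(p)=\emptyset$ for every other variable $p$.
\end{itemize}
Here $R(s)=M$, and two steps from $M$ lead back to $M$. So $\mathrm{SP}$ holds at $\tup{s,s}$ by (a). The only successor of $m\in M$ in $V(a)$ is $\tup{m,a}$, whose only successor is $m\,h(a)$. Hence, by induction on the length of $w$, for all $m,m'\in M$,
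\begin{equation}\label{eq:path}
\M_h,m,m'\md\pi_w \quad\text{iff}\quad m\,h(w)=m'.
\end{equation}
By (b), $u\approx v$ holds at $\tup{s,s}$ iff $m\,h(u)=m\,h(v)$ for all $m\in M$. As $M$ has an identity, this is equivalent to $h(u)=h(v)$. Thus $\M_h,s,s\md\phi_\PP$. \qed
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[pt/.style={circle,draw,inner sep=0pt,minimum size=2mm}]
\node(s)[pt,fill=black,label=above:$s$] at (4,1.2){};
\node(x)[pt,fill=black,label=below:$m$] at (0,0){};
\node(xa)[pt,label=below:{$\tup{m,a}$},label=above:$a$] at (2,0){};
\node(y)[pt,fill=black,label=below:{$m'=m\,h(a)$}] at (4,0){};
\node(yb)[pt,label=below:{$\tup{m',b}$},label=above:$b$] at (6,0){};
\node(z)[pt,fill=black,label=below:{$m\,h(ab)$}] at (8,0){};
\draw[->](x) to (xa);
\draw[->](xa) to (y);
\draw[->](y) to (yb);
\draw[->](yb) to (z);
\draw[->](s) to [bend right=15] (x);
\draw[->](s) to (y);
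\draw[->](s) to [bend left=15] (z);
\end{tikzpicture}
\caption{A path in $\M_h$ that spells $ab$. The root sees exactly the elements of $M$.}
\label{fig:model}
\end{figure}

\begin{lemma}\label{lem:monoid}
If $\phi_\PP$ is satisfiable, then some monoid separates $\PP$.
\end{lemma}

\begin{proof}
Let $\M,s,t\md\phi_\PP$. By (a), $s=t$. Put $A=R(s)$, and let $M$ be the monoid of all binary relations on $A$ under composition, read from left to right. Define
\[
h(w)=\{\tup{x,y}\in A\times A:\ \M,x,y\md\pi_w\}.
\]
By (b), $h(u_i)=h(v_i)$ for $1\le i\le n$, and $h(u_0)\neq h(v_0)$.

It remains to see that $h$ is a homomorphism. Since $\pi_\varepsilon=I$, the relation $h(\varepsilon)$ is the identity on $A$. For $x,y\in A$, we have $\tup{x,y}\in h(aw)$ iff there is a state $x'$ such that
\[
xRzRx'\ \text{ for some } z\in V(a), \qquad\text{and}\qquad \M,x',y\md\pi_w.
\]
Any such $x'$ lies in $A$ by (a), so these two conditions say exactly that $\tup{x,x'}\in h(a)$ and $\tup{x',y}\in h(w)$. Thus $h(aw)=h(a)h(w)$, and hence $h(a_1\cdots a_k)=h(a_1)\cdots h(a_k)$ for all letters $a_1,\dots,a_k$. \qed
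\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}
The formula $\phi_\PP$ contains no right variable, and it never nests $\bb$ or $\bd$. The formulas of \cite{ChenLi} have bounded modal depth, and this feature is kept: the instances built in Appendix A use words of length at most 3, and for them $\phi_\PP$ has modal depth at most 8.
\end{remark}

\section{Finite Models and Variable-Free Formulas}\label{sec:further}

This section is not needed for Theorem \ref{thm:main}. It shows what the two lemmas give when Proposition \ref{prop:word} is replaced by one of its known variants.

\begin{corollary}
It is undecidable whether a given $\L$-formula is satisfiable in a finite model.
\end{corollary}

\begin{proof}
Gurevich \cite{Gurevich} proved that it is undecidable, for non-empty words $u_i,v_i$, whether $u_1=v_1,\dots,u_n=v_n$ imply $u_0=v_0$ in all finite semigroups. An identity can be adjoined to any semigroup, so the implication fails in a finite semigroup iff a finite monoid separates $\PP$. The constructions in Lemmas \ref{lem:model} and \ref{lem:monoid} both preserve finiteness, so this happens iff $\phi_\PP$ has a finite model. \qed
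\end{proof}

\begin{corollary}\label{coro:variable-free}
Over arbitrary models, satisfiability is undecidable for the $\L$-formulas whose only atom is $I$.
\end{corollary}

\begin{proof}
Some finitely presented semigroup on two generators has an undecidable word problem \cite{Matiyasevich}, so Proposition \ref{prop:word} holds with $\Sigma=\{a,b\}$. In $\phi_\PP$, replace the variable $a$ by $\D\B\bot$, the variable $b$ by $\neg\D\B\bot$, and $\mathrm{SP}$ by
\[
\mathrm{SP}'\ :=\ I\wedge\B\B\B(\B\bot\vee\bd I).
\]
A state now counts as labelled $a$ if it sees a dead end (a state without successors), and as labelled $b$ otherwise. We check that both lemmas hold for the new formula.

In Lemma \ref{lem:model}, add a dead end $d$ and the edges $\tup{m,a}\to d$ for $m\in M$. There is no other dead end, so $\tup{m,a}$ is labelled $a$ and $\tup{m,b}$ is labelled $b$. No $\pi_w$ holds at $\tup{d,m'}$ with $m'\in M$, so (\ref{eq:path}) is unaffected. Two steps from $M$ lead to $M\cup\{d\}$, so $\mathrm{SP}'$ holds at $\tup{s,s}$.

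In Lemma \ref{lem:monoid}, read $V(a)$ and $V(b)$ as the sets of states with these labels. Closure was used only to get $x'\in A$, where $x'$ is two steps from a state of $A$, $y\in A$ and $\M,x',y\md\pi_w$. If $w=\varepsilon$, then $x'=y\in A$. Otherwise $x'$ has a successor, and $\mathrm{SP}'$ gives $x'\in A$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

{\em Summary}\; We have reproved the undecidability of $\LHS$ with a single relation by a direct translation of the word problem for monoids. A monoid yields a model through its Cayley graph, and a model yields a monoid of binary relations. The same two constructions handle finite models and, after a small change, variable-free formulas.

\vspace{2mm}

\noindent{\em Related Work}\; Theorem \ref{thm:main} is due to Chen and Li \cite{ChenLi}, who build on \cite{Li2021,LHS-journal}. Our $\mathrm{SP}$ is a two-step version of their spy formula, and, apart from the edges leaving the root, their grid is the frame of Lemma \ref{lem:model} for the monoid $\mathbb{N}\times\mathbb{N}$ with its two standard generators. Spy points come from hybrid logic \cite{hybrid}. Hampson, Kikot and Kurucz \cite{HKK} enforce them with a diagonal constant to prove that the product logic $\mathsf{K}\times^\delta\mathsf{K}$ is undecidable, and they also treat its finite product frames. Variables in that logic denote arbitrary sets of pairs, so those results do not apply directly to $\LHS$.

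Schmidt-Schau{\ss} \cite{Schmidt} reduced a word problem to subsumption in KL-ONE by means of role-value maps, which equate compositions of relations. The formulas $u\approx v$ play that part here. Recently, Pawlowski \cite{Pawlowski} reduced the word problem for monoids to unification in $\mathsf{K}$. His countermodel is also a subdivided Cayley graph with a spy point, and it marks letters by paths to a dead end, much as in Corollary \ref{coro:variable-free}. There the equations are enforced through substitution instances of a formula. In $\LHS$, the second player marks the endpoint of a path, so one formula per equation is enough.

\vspace{2mm}

\noindent{\em Further Directions}\; The reduction does not determine the least modal depth at which $\LHS$ becomes undecidable. It also uses directed edges and a root of unbounded degree. It would be useful to know how far the method extends to classes of graphs that are common in pursuit games, such as undirected or planar graphs.

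\appendix

\section*{Appendix A: Proof for Proposition \ref{prop:word}}

The argument is a standard variant of Post's \cite{Post}. We include it so that Theorem \ref{thm:main} rests only on the undecidability of the halting problem.

\begin{proof}
For an instance $\PP$, write $u\sim v$ if $u$ can be turned into $v$ by finitely many replacements of a factor $u_i$ by $v_i$, or of $v_i$ by $u_i$, with $1\le i\le n$. If $u_0\sim v_0$, then no monoid separates $\PP$, since replacements preserve the value of any homomorphism that respects these $n$ equations. If $u_0\not\sim v_0$, then the quotient $\Sigma^*/{\sim}$ separates $\PP$. So it is enough to reduce the halting problem to the question whether $u_0\sim v_0$.

Take a deterministic Turing machine with a two-way infinite tape, state set $Q$, initial state $q_0$, halting state $q_f$, tape alphabet $\Gamma$ and blank $0\in\Gamma$. Its transition function $\delta$ is defined on all of $(Q\setminus\{q_f\})\times\Gamma$. Let $\Sigma$ be the disjoint union of $Q$, $\Gamma$ and $\{\#\}$. A {\em configuration word} is a word $\#xqy\#$ with $q\in Q$ and $x,y\in\Gamma^*$. It describes the machine in state $q$, with $xy$ on an otherwise blank tape and the head on the cell just after $x$. Put $u_0=\#q_0\#$ and $v_0=\#q_f\#$. The other pairs are the following equations, for all $q\in Q\setminus\{q_f\}$ and $c,e\in\Gamma$:
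\begin{enumerate}
\item $qc=c'q'$ if $\delta(q,c)=\tup{q',c',\mathrm{right}}$, and $eqc=q'ec'$ if $\delta(q,c)=\tup{q',c',\mathrm{left}}$;
\item $\#q=\#0q$ and $q\#=q0\#$;
\item $cq_f=q_f$ and $q_fc=q_f$.
\end{enumerate}

Suppose that the machine halts on the blank tape. The equations in item 1 simulate its run, those in item 2 supply blanks when needed, and those in item 3 erase the tape at the end. So $u_0\sim v_0$.

Conversely, a replacement in either direction turns a configuration word into a configuration word. The two words describe consecutive configurations (item 1), the same configuration (item 2), or two halted configurations (item 3). As the machine is deterministic, in each case it halts from one iff it halts from the other. The word $v_0$ describes a halted configuration, so $u_0\sim v_0$ implies that the machine halts on the blank tape. \qed
\end{proof}

\end{document}
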